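# The Overhead of Merging Experts in Pairs

Claude

*Autonomous unpublished manuscript*

## Abstract

A merging strategy for two experts can be applied to $N$ experts by merging them in pairs, as in a knockout tournament. This paper finds the cost of doing so in the absolute-loss game for averaging strategies, i.e., those whose output lies between the two current predictions and depends on them continuously. If every pairwise merger must have regret at most $f$ over $n$ trials, where $\sqrt n\le f\le n$, then the least regret of a balanced tournament is of the order
$$\min\Big\{n,\ \sqrt{n\ln N}+\frac{n\ln N}{f}\Big\}.$$
Good pairwise guarantees therefore force a bad overall one. For strategies that fix their weights before reading the current predictions, the lower bound holds for tournaments of every shape.

## 1 Introduction

The subject of this paper is prediction with expert advice. On each of $n$ trials, $N$ experts announce predictions, a learner merges them into one, and an outcome is revealed. The learner's regret is the excess of its cumulative loss over that of the best expert. In bounded convex games the regret can be kept to the order $\sqrt{n\ln N}$; see [1,2] and the book [3].

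Kalnishkan and Vyugin [1, Section 3] define weak mixability with two experts and pass to $N$ experts by merging in pairs, then merging the results in pairs, and so on. A two-expert regret $f$ then gives regret at most $f\lceil\log_2N\rceil$. For their Weak Aggregating Algorithm (WAA) this estimate is of the order $\sqrt n\,\ln N$, whereas the WAA applied to the whole pool achieves $\sqrt{n\ln N}$.

We ask whether this overhead is real. The estimate assumes that all levels of the tournament meet their worst cases together. It is not clear that an adversary can arrange this, because the higher levels receive predictions that have already been averaged. Attacking the levels one after another, on separate groups of trials, yields only $\sqrt{n\ln N}$.

We answer the question in the absolute-loss game for averaging strategies, whose output lies between their two current inputs and is continuous in them. Their dependence on the past is arbitrary. The main result, Theorem 6, gives the best regret of a balanced tournament, up to an absolute constant factor, as a function of the regret allowed to a single merger. Unless the regret of the tournament is already of the order $n$, we have
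$$(\text{largest pairwise regret})\times(\text{regret of the tournament})\ \ge\ c\,n\ln N. \tag{1}$$
Thus no averaging strategy with two-expert regret $O(\sqrt n)$ can be iterated to give $O(\sqrt{n\ln N})$. To reach that order, some single merger must have worst-case regret comparable to that of the whole tournament.

Three further theorems vary the assumptions. Theorem 7 extends (1) to trees of any shape when weights are chosen before the current predictions are read. Theorem 9 shows that, for averaging strategies with regret $O(\sqrt n)$ and large $n$, the overheads accumulate along every path of every tree. Theorem 10 shows that a balanced tournament of copies of the WAA has regret of order at least $\min\{n,\sqrt n\ln N\}$, however the copies are tuned. Some restriction on the strategies is necessary, as we show in Section 6.

The closest earlier work concerns upper bounds. Kapralov and Panigrahy [4] and Koolen [5] reach the order $\sqrt{n\ln N}$ with unbalanced trees whose mergers have very small regret to one input and large regret to the other. Trade-offs of this kind go back to [6]. Theorem 7 shows that the large pairwise regret in such constructions cannot be avoided. Cascades of two-expert rules also appear in [7], and layered learners for stochastic bandits are studied in [8]. We know of no earlier lower bound that separates tournaments of arbitrary weighting rules from general merging strategies.

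Our upper bound is the Prod algorithm of [9] arranged in a tree, and we claim no novelty for its analysis. The contribution lies in the lower bounds. They use the familiar device of hiding a small bias in random noise (see, e.g., [10]). The new ingredient is a step that uses a merger's own regret guarantee to remove the noise, so that the same trials can be used again further down the tree.

It remains open whether (1) holds for all averaging strategies on trees of arbitrary shape, and whether it holds for networks in which one output may feed several mergers.

## 2 Preliminaries

### 2.1 Games and Expert Advice

A game consists of an outcome space $\Omega$, a prediction space $\Gamma$, and a loss function $\lambda(\omega,\gamma)$. A bounded game is *convex* if for all $\gamma^{(1)},\gamma^{(2)}\in\Gamma$ and $p\in[0,1]$ there is $\gamma\in\Gamma$ such that
$$\lambda(\omega,\gamma)\le p\lambda(\omega,\gamma^{(1)})+(1-p)\lambda(\omega,\gamma^{(2)})\quad\text{for all }\omega\in\Omega. \tag{2}$$
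Except in Lemma 11, we work with the *absolute-loss game*, where $\Omega=\{0,1\}$, $\Gamma=[0,1]$, and $\lambda(\omega,\gamma)=|\omega-\gamma|$. Here (2) forces $\gamma=p\gamma^{(1)}+(1-p)\gamma^{(2)}$.

On trial $t$ a *merging strategy* $\mathfrak M$ reads the experts' predictions $\gamma_t^{(1)},\dots,\gamma_t^{(N)}$, outputs $\gamma_t$, and observes $\omega_t$. The output is a deterministic function of the current predictions and of the *history*, i.e., the predictions and outcomes of earlier trials. The *regret to expert $i$* over $n$ trials is
$$\sup\ \sum_{t=1}^n\big(\lambda(\omega_t,\gamma_t)-\lambda(\omega_t,\gamma_t^{(i)})\big),$$
where the supremum is over all experts' predictions and all outcomes. The *regret* of $\mathfrak M$ is the maximum of this quantity over $i$.

### 2.2 Tournaments

**Definition 1** A *tournament* for $N\ge2$ experts is a rooted tree whose $N$ leaves are the experts and whose internal vertices have two children each. Every internal vertex runs a two-expert merging strategy on its children's predictions and the outcomes. The tournament outputs the prediction of the root. It is *balanced* if $N=2^d$ and all leaves have depth $d$.

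Different vertices may run different strategies, and these may depend on $n$ and on the tree. The *regret of a vertex* is the regret of its strategy against two arbitrary experts.

**Definition 2** A two-expert strategy is

- *averaging* if, for every history, $\gamma_t$ is a continuous function of $(\gamma_t^{(1)},\gamma_t^{(2)})$ and lies between these two numbers;
- *linear* if $\gamma_t=p_t\gamma_t^{(1)}+(1-p_t)\gamma_t^{(2)}$, where $p_t\in[0,1]$ is determined by the history;
- *shift-invariant* if it is linear and $p_t$ is determined by the sequence of differences $\lambda(\omega_u,\gamma_u^{(1)})-\lambda(\omega_u,\gamma_u^{(2)})$, $u<t$.

Each class contains the next. The WAA is shift-invariant for all initial weights and learning rates.

### 2.3 Known Bounds

**Proposition 3** ([1], Lemma 11 and Remark 12) *Take a finite or countable pool of experts, positive weights $q_i$ with sum 1, and $a>0$. The WAA with these parameters has regret at most $(a+a^{-1}\ln(1/q_i))\sqrt n$ to expert $i$, for all $i$ and $n$. In particular, regret $2\sqrt{n\ln N}$ is achievable for $N$ experts.*

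The following is a standard form of the lower bound (cf. [2]).

**Proposition 4** *Every merging strategy for $N\ge2$ experts has regret at least $\frac15\sqrt{nk}$, where $k=\min\{n,\lfloor\log_2N\rfloor\}$.*

**PROOF.** Take $k$ blocks of $m=\lfloor n/k\rfloor\ge n/(2k)$ trials. Let the experts realise all $2^k$ ways of predicting a constant 0 or 1 on each block, and let them predict $1/2$ elsewhere. If the outcomes are fair coin tosses, the expected regret is $k\,\mathbf E|S|/2$, where $S$ is a sum of $m$ independent uniform signs. Hölder's inequality gives $\mathbf E|S|\ge(\mathbf ES^2)^{3/2}/(\mathbf ES^4)^{1/2}\ge\sqrt{m/3}$. □

## 3 The Overhead of a Tournament

Throughout, $c>0$ is a sufficiently small absolute constant, which we do not try to optimise.

**Definition 5** Let $V(n,N,f)$ be the infimum of the regret over $n$ trials among balanced tournaments for $N$ experts in which every internal vertex runs an averaging strategy with regret at most $f$.

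By Proposition 4, pairwise regret of order below $\sqrt n$ is impossible. Our main result covers the remaining range.

**Theorem 6** *For all $n\ge1$, $N=2^d\ge2$, and $\sqrt n\le f\le n$,*
$$c\,\Phi\le V(n,N,f)\le2\Phi,\qquad\text{where}\quad \Phi=\min\Big\{n,\ \sqrt{n\ln N}+\frac{n\ln N}{f}\Big\}.$$

For linear strategies, changing the shape of the tree does not help.

**Theorem 7** *Let $N\ge2$ and $\sqrt n\le f\le n$. A tournament of any shape for $N$ experts, whose vertices run linear strategies with regret at most $f$, has regret at least $c\,\Phi$.*

**Corollary 8** *Consider a balanced tournament of averaging strategies or any tournament of linear strategies. If its regret is at most $K\sqrt{n\ln N}$ and this number is less than $cn$, then some vertex has regret at least $\frac{c}{5K}\sqrt{n\ln N}$.*

**PROOF.** Let $R$ be the largest regret of a vertex and put $f=\max\{R,\sqrt n\}$. Proposition 4 gives $f\le5R$, and Theorem 6 or 7 gives $K\sqrt{n\ln N}\ge c\,n\ln N/f$. □

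If all vertices have regret at most $K\sqrt n$, then summing along a path bounds the regret to an expert at depth $d$ by $Kd\sqrt n$. This has the right order for every individual expert.

**Theorem 9** *For every $K\ge1$ there are $c_K>0$ and $n_K$ with the following property. Let $n\ge n_K$, and let the vertices of a tournament of any shape run averaging strategies with regret at most $K\sqrt n$. Then the regret to every expert at depth $d$ is at least $c_K\min\{n,d\sqrt n\}$.*

Finally, in a balanced tournament shift-invariant strategies cannot make use of a larger allowance $f$.

**Theorem 10** *Every balanced tournament of shift-invariant strategies has regret at least $\frac1{80}\min\{n,\sqrt n\log_2N\}$.*

The upper bound in Theorem 6 is derived in Section 4. The lower bound and Theorem 9 are derived in Section 5 from lemmas proved in Appendix A. Theorems 10 and 7 are proved in Appendices B and C.

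## 4 Upper Bound

The next lemma is the analysis of Prod [9], applied at every vertex.

**Lemma 11** *Consider a convex game with losses in $[0,1]$ and let $0<\eta\le1$. There is a two-expert strategy whose balanced tournament of depth $d$ has regret at most $(d\ln2)/\eta+\eta n/4$, for all $d$ and $n$. In the absolute-loss game this strategy is linear.*

**PROOF.** Let $\ell_u(v)$ be the loss of vertex $v$ on trial $u$, and put
$$\Pi_t(v)=\prod_{u\le t}\big(1+\eta(\tfrac12-\ell_u(v))\big).$$
On trial $t$, a vertex $v$ with children $v_1,v_2$ solves (2) with weights proportional to $\Pi_{t-1}(v_1)$ and $\Pi_{t-1}(v_2)$. Then
$$\frac{\Pi_t(v)}{\Pi_{t-1}(v)}\ge\frac{\Pi_t(v_1)+\Pi_t(v_2)}{\Pi_{t-1}(v_1)+\Pi_{t-1}(v_2)},$$
so $\Pi_n(v)\ge(\Pi_n(v_1)+\Pi_n(v_2))/2$. Hence $\Pi_n(\text{root})\ge2^{-d}\Pi_n(i)$ for every leaf $i$. Take logarithms and use $z-z^2\le\ln(1+z)\le z$ for $|z|\le1/2$. □

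Put $g=\min\{f,\sqrt{nd}\}$ and $\eta=g/n$. Since $g\ge\sqrt n$, the lemma with depth 1 bounds the regret of a vertex by $(\ln2+\frac14)g\le f$. The regret of the tournament is at most
$$\frac{n\ln N}{g}+\frac g4\le\frac{n\ln N}{f}+\sqrt{nd}.$$
It is also at most $n$, which proves the upper bound in Theorem 6.

**Remark 12** Knowledge of $n$ is not essential. Fix $K\ge1$, restart all vertices on blocks of lengths $m=1,2,4,\dots$, and use $\eta=\min\{1,K/\sqrt m\}$ on a block of length $m$. This gives one strategy whose balanced tournaments have regret $O((K+d/K)\sqrt n)$ for all $n$ and $d$.

## 5 Lower Bound

### 5.1 Descending the Tree

We shall prescribe the output of the root first and construct the experts' predictions last.

Fix $B>0$ and write $\gamma=\frac12+\frac{x}{2B}$ and $\sigma=2\omega-1$. The loss becomes $\frac12-\frac{\sigma x}{2B}$. From now on we call $x\in[-B,B]$ the prediction, $\sigma=\pm1$ the outcome, and $\sigma x$ the *payoff*. If a vertex has regret at most $f$, then the total payoff of either child exceeds that of the vertex by at most $2Bf$.

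**Lemma 13** *Fix a history of an averaging strategy and let $|x|+|\xi|\le B$. There is $w\in[0,1]$ such that the strategy outputs $x$ on the inputs*
$$x^{(1)}=x+w\xi,\qquad x^{(2)}=x-(1-w)\xi. \tag{3}$$
*For a linear strategy one may take $w=1-p_t$, whatever $x$ and $\xi$ are.*

**PROOF.** For $w=0$ the output lies between $x-\xi$ and $x$. For $w=1$ it lies between $x$ and $x+\xi$. The intermediate value theorem applies. The second claim follows by substitution. □

We fix one such $w$ for each history, $x$, and $\xi$, and we always take $w=1-p_t$ for linear strategies.

Let the outcomes $\sigma_t$ be random, and suppose that a random sequence $x_1,\dots,x_n$ has been assigned to a vertex. Given random differences $\xi_1,\dots,\xi_n$, we apply (3) for $t=1,2,\dots,n$ in turn. This defines numbers $w_t$ and assigns sequences to both children. We call the operation a *splitting*.

All probability spaces will be finite. The new random variables used in a splitting are independent of everything constructed earlier and independent across trials. If $(\mathcal F_t)$ is the filtration before a splitting, then $\mathcal F'_t$ is generated by $\mathcal F_t$ and the new variables of trials $1,\dots,t$.

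**Lemma 14** *In a tournament of averaging strategies, assign the zero sequence to the root. Suppose that successive splittings along a path assign $(x_t)$ to a vertex $v$. Then the regret to every expert in the subtree of $v$ is at least $\frac1{2B}\sum_t\mathbf E\,\sigma_tx_t$.*

**PROOF.** Fix a point of the probability space. Let all experts in the subtree of $v$ predict $(x_t)$. For each sibling of a vertex on the path, let all experts in its subtree predict the sequence assigned to that sibling. An averaging strategy repeats two equal inputs, so $v$ and these siblings output their assigned sequences. By Lemma 13, so do the vertices on the path, from the bottom upwards. The root therefore has payoff 0, while the experts under $v$ have payoff $\sum_t\sigma_tx_t$. At some point of the space this sum is at least its mean. □

We also need a standard change of measure.

**Lemma 15** *Let $0<\rho\le1$ and $0<\varepsilon\le1/2$. Under $\mathbf P_s$, $s=\pm1$, let $Y_1,\dots,Y_n$ be independent and take the values $0,s,-s$ with probabilities $1-\rho$, $\rho(1+\varepsilon)/2$, $\rho(1-\varepsilon)/2$. Let $X$ be independent of them and have the same law under both measures. Then every function $T\in[0,1]$ of $(X,Y_1,\dots,Y_n)$ satisfies*
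$$\mathbf E_+T\ge(\mathbf E_-T)^2\exp(-6n\rho\varepsilon^2).$$

**PROOF.** The ratio $Z=d\mathbf P_-/d\mathbf P_+$ satisfies
$$\mathbf E_+Z^2=\Big(1+\frac{4\rho\varepsilon^2}{1-\varepsilon^2}\Big)^n\le\exp(6n\rho\varepsilon^2).$$
By the Cauchy–Schwarz inequality, $(\mathbf E_-T)^2\le\mathbf E_+Z^2\cdot\mathbf E_+T^2\le\mathbf E_+Z^2\cdot\mathbf E_+T$. □

### 5.2 Gaining and Resetting

In the rest of this section $B=4$.

**Definition 16** A *scenario* is a sequence $(\sigma_t,x_t,a_t)_{t\le n}$ adapted to a filtration $(\mathcal F_t)$, with $|x_t|\le2$ and $a_t\in\{0,1\}$, such that $\sigma_t$ is a uniform sign conditionally on $\mathcal F_{t-1}$, $x_t$, and the event $a_t=1$. We put
$$G=\sum_t\mathbf E\,\sigma_tx_t,\qquad U=\sum_t\mathbf E\,a_t|x_t|,\qquad D=\sum_t\mathbf E(1-a_t).$$

The trials with $a_t=1$ are those still available to the adversary. On them the prediction reveals nothing about the outcome. The quantity $G$ is the advantage over the root, $U$ measures how much of the prediction range is occupied on the available trials, and $D$ counts the trials that have been used up.

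The first kind of splitting increases $G$ at the price of increasing $U$. Primes refer to the child's scenario.

**Lemma 17** (gaining step) *Let a vertex running an averaging strategy have a scenario with $U\le n/4$ and $D\le n/4$. Let $0<\rho\le1$ and $0<\kappa\le1/2$. There are $A_1,A_2\in[0,1]$ such that, for each $i=1,2$, some splitting gives child $i$ a scenario with*
$$G'=G+\kappa\rho nA_i,\qquad U'\le U+\rho nA_i,\qquad D'\le D+\kappa\rho n.$$
*Moreover, if $A_2<1/4$, then $A_1\ge\frac1{16}\exp(-6n\rho\kappa^2)$.*

The second kind frees the range again. We give the large predictions to the second child and make them slightly profitable. A vertex with small regret has to follow that child, which leaves the first child's predictions small.

**Lemma 18** (resetting step) *Let a vertex running an averaging strategy with regret at most $f$ have a scenario, and let $0<\alpha\le1$. Some splitting gives the first child a scenario with*
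$$G'\ge G-\alpha n,\qquad U'\le16f/\alpha,\qquad D'\le D+\alpha n.$$

Both lemmas are proved in Appendix A. In both, the children may be numbered in either order.

### 5.3 Proofs of Theorems 6 and 9

Put $\alpha=128f/n$ and $\kappa=16\alpha=2^{11}f/n$, and suppose for now that $\kappa\le1/2$. Start at the root with independent uniform outcomes, $x_t=0$, and $a_t=1$. Descend by a gaining step if $U\le n/4$ and by a resetting step otherwise. Stop at a leaf or as soon as $D>n/4$.

Suppose that all gaining steps use the same $\rho$ and move to a child with $A_i\ge\beta$, where $0<\beta\le1$. Let there be $k$ gaining steps, increasing $G$ by $H$ in total, and $r$ resetting steps. Then $k\le H/(\beta\kappa\rho n)$.

We have $U\le n/8$ at the start and after each reset, and $U>n/4$ before each reset. The gaining steps increase $U$ by at most $H/\kappa$ in total. Hence $r\le8H/(\kappa n)$, that is, $r\alpha n\le H/2$. At the end of the descent, therefore,
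$$G\ge\frac H2,\qquad D\le k\kappa\rho n+r\alpha n\le\frac{2H}\beta,\qquad k+r\le\frac{9H}{\beta\kappa\rho n}.$$
Either $D>n/4$, or $k+r$ is the depth $d$ of the leaf reached. In both cases Lemma 14 shows that the regret to every expert under the final vertex is at least
$$\frac G8\ \ge\ \frac{\beta}{144}\min\{n,\ d\kappa\rho n\}. \tag{4}$$

**PROOF of the lower bound in Theorem 6.** In view of Proposition 4, it is enough to obtain a bound of the order $\min\{n,(n\ln N)/f\}$. If $\kappa>1/2$, this quantity is $O(\min\{n,\ln N\})$ and Proposition 4 already provides the bound.

Otherwise take $\rho=1/(9n\kappa^2)$, which is at most 1 because $f\ge\sqrt n$. Since $\exp(-2/3)>1/2$, Lemma 17 always offers a child with $A_i\ge1/32$. Apply (4) with $\beta=1/32$ and $\kappa\rho n=n/(9\cdot2^{11}f)$. □

**PROOF of Theorem 9.** Take $f=K\sqrt n$ and $n_K=2^{24}K^2$, so that $\kappa\le1/2$. At each vertex let the first child be the one leading to the given expert, and take $\rho=1$.

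In Lemma 17, $\kappa nA_2$ is the expected excess of the second child's payoff over that of the vertex, under one of the two splittings. Thus $\kappa nA_2\le8f$, which gives $A_2<1/4$. We may therefore always move to the first child, with $\beta=\frac1{16}\exp(-6\cdot2^{22}K^2)$. Since $\kappa n\ge\sqrt n$, the theorem follows from (4). □

## 6 Unrestricted Strategies

The lower bounds fail if all merging strategies are admitted. A discontinuous strategy can encode both of its inputs in its output, and the root can then read the whole tree.

**Proposition 19** *There is a two-expert strategy whose balanced tournament of depth $d$ has regret at most $6\sqrt{nd}$, for all $d\ge1$ and $n\ge1$.*

**PROOF.** Fix a map $\varphi=(\varphi_1,\varphi_2):[0,1]\to[0,1]^2$ that takes every value on every non-degenerate interval. For example, compose the quotient map to $\mathbb R/\mathbb Q$ with a surjection onto $[0,1]^2$.

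Given the inputs $\gamma^{(1)}_t,\gamma^{(2)}_t$, define virtual experts indexed by non-empty words $u$ over $\{1,2\}$ through $\gamma_t^{(ui)}=\varphi_i(\gamma_t^{(u)})$. For each $j\ge1$, merge the $2^j$ words of length $j$ by the WAA with regret $2\sqrt{nj\ln2}$. Merge the results by the WAA with $q_j=1/(j(j+1))$ and $a=1$. Output a point $\gamma_t$ within $2^{-t}$ of the resulting prediction such that $\varphi(\gamma_t)=(\gamma_t^{(1)},\gamma_t^{(2)})$.

In a tournament of depth $d$, the root's virtual experts of length $d$ are the true experts. By Proposition 3, the regret is at most
$$2\sqrt{nd\ln2}+\big(1+\ln(d(d+1))\big)\sqrt n+1\le6\sqrt{nd}.\qquad\square$$

## Appendix A. Proofs of Lemmas 17 and 18

**PROOF of Lemma 17.** Let $e_t$ be the indicator of the event that $a_t=1$ and $|x_t|\le1$. Then $\sum_t\mathbf Ee_t\ge n-D-U\ge n/2$.

We describe two splittings, indexed by $s=\pm1$. The value $s=1$ serves the first child and $s=-1$ the second. Take independent Bernoulli variables $b_t$ and $z_t$ with means $\rho$ and $\kappa$. Let $\theta_t=s$ if $z_t=1$, and let $\theta_t$ be a new uniform sign otherwise. Put
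$$\xi_t=e_tb_t\theta_t\sigma_t,\qquad a'_t=a_t(1-e_tb_tz_t).$$
Both children's predictions lie in $[-2,2]$, and $D'\le D+\kappa\rho n$.

To see that we obtain a scenario, condition on $\mathcal F'_{t-1},x_t,a_t,b_t,z_t$ and suppose that $a'_t=1$. Then $\sigma_t$ is uniform. Either $\xi_t=0$, or $\xi_t=\theta_t\sigma_t$ with $\theta_t$ an independent uniform sign. In both cases $\xi_t$ is independent of $\sigma_t$, and hence so is the child's prediction.

Let $\bar w_t$ be the mean of the two values of $w$ that Lemma 13 provides for $x_t$ and $\xi=\pm1$. It is determined by $\mathcal F'_{t-1}$ and $x_t$. Now condition on $\mathcal F'_{t-1},x_t,a_t,b_t$ only, and suppose that $e_tb_t=1$. The sign $\sigma_t$ is uniform and independent of $\theta_t$. Therefore $\xi_t$ is uniform and independent of $\sigma_t\xi_t=\theta_t$, whose mean is $s\kappa$. As $w_t$ is a function of $\xi_t$ under this conditioning,
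$$\mathbf E_s\,w_t|\xi_t|=\rho\,\mathbf E_se_t\bar w_t,\qquad \mathbf E_s\,w_t\sigma_t\xi_t=s\kappa\rho\,\mathbf E_se_t\bar w_t.$$
The same identities hold with $1-w_t$ and $1-\bar w_t$ in place of $w_t$ and $\bar w_t$. Put
$$T=\frac1n\sum_te_t\bar w_t,\qquad A_1=\mathbf E_+T,\qquad A_2=\frac1n\sum_t\mathbf Ee_t-\mathbf E_-T.$$
The claims about $G'$ and $U'$ now follow from (3).

If $A_2<1/4$, then $\mathbf E_-T>1/4$. For both values of $s$, the variable $T$ is the same function of the old scenario and of the variables $Y_t=b_t\theta_t$. Lemma 15 with $\varepsilon=\kappa$ gives the bound on $A_1$. □

**PROOF of Lemma 18.** Take Bernoulli variables $z_t$ with mean $\alpha$ and put $a'_t=a_t(1-z_t)$. Define
$$\xi_t=\begin{cases}-x_t&\text{if $a_t=1$ and either $z_t=0$ or $\sigma_tx_t>0$,}\\ 0&\text{otherwise.}\end{cases}$$
Let $w_t^*$ be the value of $w$ for $x_t$ and $\xi=-x_t$. It is determined by $\mathcal F'_{t-1}$ and $x_t$, and we may use it in (3) also when $\xi_t=0$.

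The first child predicts either $x_t$ or $(1-w_t^*)x_t$, and it predicts the latter whenever $a'_t=1$. So we obtain a scenario, and $D'\le D+\alpha n$. Furthermore,
$$\mathbf E[\sigma_t\xi_t\mid\mathcal F'_{t-1},x_t,a_t]=-\frac\alpha2a_t|x_t|.$$
This gives $G'\ge G-\alpha U/2\ge G-\alpha n$. Taking expectations in the regret guarantee with respect to the second child, we get
$$8f\ \ge\ -\sum_t\mathbf E(1-w_t^*)\sigma_t\xi_t\ =\ \frac\alpha2\sum_t\mathbf E\,a_t(1-w_t^*)|x_t|\ \ge\ \frac\alpha2U'.\qquad\square$$

## Appendix B. Proof of Theorem 10

A shift-invariant strategy cannot see whether the difference between its inputs points towards zero or away from it. We can therefore keep the predictions small without resets.

Take $B=2$ and $\kappa=1/(3\sqrt n)$, and start from the same scenario at the root as in Subsection 5.3. At depth $j$ we maintain a scenario in which $|x_t|\le1$ whenever $a_t=1$, and
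$$\mathbf P(a_t=1\mid\mathcal F_{t-1})=\rho_j=(1-\kappa)^j.$$

Take Bernoulli variables $z_t$ with mean $\kappa$. For $s=\pm1$ put $a'_t=a_t(1-z_t)$ and
$$\xi_t=\begin{cases}s\,a_t\sigma_t&\text{if }z_t=1,\\-s\,a_t\operatorname{sgn}x_t&\text{if }z_t=0,\end{cases}$$
where $\operatorname{sgn}0=1$. Move to the first child if $s=1$ and to the second if $s=-1$. When $a'_t=1$, this child predicts $x_t-w_t\operatorname{sgn}x_t$ or $x_t-(1-w_t)\operatorname{sgn}x_t$, respectively. The prediction lies in $[-1,1]$ and is determined by $\mathcal F'_{t-1}$ and $x_t$. Also $|x_t|+|\xi_t|\le2$ on every trial. All the required properties are thus preserved.

The difference between the children's payoffs is $Y_t=\sigma_t\xi_t$. Conditionally on $\mathcal F'_{t-1}$, it has the law in Lemma 15 with $\rho=\rho_j$ and $\varepsilon=\kappa$, so the $Y_t$ are independent. By shift-invariance, $w_t$ is a function of $Y_1,\dots,Y_{t-1}$.

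Put $T=\frac1n\sum_tw_t$. The step increases $G$ by $\kappa\rho_jn\,\mathbf E_+T$ if $s=1$, and by $\kappa\rho_jn(1-\mathbf E_-T)$ if $s=-1$. If $\mathbf E_-T>3/4$, then Lemma 15 gives $\mathbf E_+T\ge9/32$. Hence one of the two choices gains at least $\kappa\rho_jn/4$.

After $d=\log_2N$ steps, Lemma 14 bounds the regret from below by
$$\frac n{16}\big(1-(1-\kappa)^d\big)\ \ge\ \frac n{16}\big(1-\exp(-1)\big)\min\{1,\kappa d\}\ \ge\ \frac1{80}\min\{n,d\sqrt n\}.\qquad\square$$

## Appendix C. Proof of Theorem 7

An unbalanced tree may require very many steps with very small gains, so we cannot afford to use up trials at every step. For linear strategies this is unnecessary, because $w_t$ is $\mathcal F'_{t-1}$-measurable.

Take $B=10$, $F=20f$, $\alpha=72F/n$, and $\kappa=16\alpha$. As in the proof of Theorem 6, we may assume $\kappa\le1/2$, and we need only a bound of the order $\min\{n,(n\ln N)/f\}$. Note that $n\kappa^2\ge1$.

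Let $\sigma_t=1$ for all $t$. During the descent we maintain an adapted decomposition $x_t=m_t+\nu_t-h_t$ with
$$0\le m_t\le2,\qquad|\nu_t|\le3,\qquad\mathbf E[\nu_t\mid\mathcal F_{t-1}]=0,\qquad0\le h_t\le r\alpha\le1,$$
where $r$ is the number of resets so far. All three terms vanish at the root. We shall use $|\xi_t|\le4$, so Lemma 13 applies. In this appendix put
$$H=\sum_t\mathbf Em_t,\qquad U=\sum_t\mathbf E\nu_t^2.$$

Let $Q(v)$ be the number of leaves in the subtree of $v$, and number the children so that the first has at least as many leaves as the second. We stop at a leaf or as soon as $H>n/4$.

*Resetting step.* If $U>n/4$, take $\xi_t=-\nu_t-\alpha$ and move to the first child, with
$$m'_t=m_t,\qquad\nu'_t=(1-w_t)\nu_t,\qquad h'_t=h_t+\alpha w_t.$$
The regret guarantee with respect to the second child gives $\alpha\sum_t\mathbf E(1-w_t)\le F$. Hence $U'\le9F/\alpha=n/8$.

*Gaining step.* Suppose that $U\le n/4$. Let $e_t$ be the indicator of the event that $m_t\le1$ and $|\nu_t|\le1$. Then $\sum_t\mathbf Ee_t\ge n-H-U\ge n/2$. Let $q\le1/2$ be the fraction of the current vertex's leaves that lie under its second child, and put
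$$\varepsilon=\min\Big\{\kappa,\ \sqrt{\frac{\ln(1/q)}{6n}}\Big\},\qquad\tau=\varepsilon/\kappa\le1.$$

For $s=\pm1$ take signs $\theta_t$ with mean $s\varepsilon$ and let $\xi_t=\tau e_t\theta_t$. If $s=1$, move to the first child and put $u_t=w_t$. If $s=-1$, move to the second child and put $u_t=1-w_t$. The new decomposition is
$$m'_t=m_t+\tau\varepsilon e_tu_t,\qquad\nu'_t=\nu_t+\tau e_tu_t(s\theta_t-\varepsilon),\qquad h'_t=h_t.$$
It satisfies the required bounds. The variable $s\theta_t-\varepsilon$ has mean 0 and variance at most 1, and it is independent of $\mathcal F'_{t-1}$, $\nu_t$, and $e_t$ jointly. Thus $\nu'_t$ is a martingale difference and
$$H'-H=\frac{\varepsilon^2}{\kappa}\sum_t\mathbf E_se_tu_t,\qquad U'-U\le\frac{H'-H}\kappa. \tag{5}$$

It remains to choose $s$. Put $T=\frac1n\sum_te_tw_t$.

If $\mathbf E_-T<1/4$, choose $s=-1$. Then $H'-H\ge n\varepsilon^2/(4\kappa)$. The increment $H'-H$ is the expected excess of the child's payoff over that of the vertex, so it is at most $F$. Since $\kappa n/4>F$, we cannot have $\varepsilon=\kappa$. Therefore $H'-H\ge\ln(1/q)/(24\kappa)$.

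If $\mathbf E_-T\ge1/4$, choose $s=1$. Lemma 15 with $\rho=1$ gives $\mathbf E_+T\ge q/16$. As $n\varepsilon^2\ge(\ln2)/6\ge1/9$, we get
$$H'-H\ge\frac q{144\kappa}\ge\frac1{288\kappa}\ln\frac1{1-q}.$$

In both cases the step from $v$ to the chosen child $v'$ satisfies
$$\ln\frac{Q(v)}{Q(v')}\le288\kappa\,(H'-H). \tag{6}$$

*Summation.* Each reset is preceded by an increase of $U$ by at least $n/8$ since the previous reset or the start. By (5), $r\le8H/(\kappa n)$ at all times. Hence $r\alpha\le H/(2n)\le1$, as required, and
$$\sum_t\mathbf Ex_t\ge H-r\alpha n\ge H/2.$$
A reset decreases $\ln Q$ by at most $\ln2$. If the descent reaches a leaf, then (6) and $n\kappa^2\ge1$ give
$$\ln N\le288\kappa H+r\le296\kappa H.$$
Otherwise it stops with $H>n/4$. By Lemma 14, the regret is at least
$$\frac H{40}\ge\frac1{40}\min\Big\{\frac n4,\ \frac{\ln N}{296\kappa}\Big\}.$$
Since $\kappa$ is an absolute multiple of $f/n$, the theorem follows. □

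**Remark 20** The outcomes in this proof are constant, so the predictions serve only to specify losses in $[0,1]$. Theorem 7 therefore also holds in the decision-theoretic setting of [11], where a vertex chooses weights and then observes its children's losses.
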